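\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A First-Order BSPDE for Multi-Commodity Swing Contracts:\\ Which Rate Constraints Admit Classical Solutions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BD2} showed that the value of a swing option is continuously differentiable in the remaining volume if the cashflow is left-continuous in expectation (LCE). We ask whether this persists for several commodities with firm total volumes, when the vector of exercise rates is restricted to a polytope $K$. Differentiability holds for all LCE cashflows in all filtrations if and only if $K$ is simple and its normal fan is locally convex, a condition known from toric geometry. In this case we bound the modulus of continuity of the gradient. For cashflows with bounded drift the gradient is Lipschitz, which strengthens the known result already for one commodity. In quasi-left-continuous filtrations, simplicity of $K$ alone is necessary and sufficient. Without local convexity, however, the gradient can have an arbitrarily bad modulus of continuity, even for cashflows with smooth paths in a Brownian filtration. In both positive cases the value is the unique classical solution of a first-order backward SPDE.
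\\[0.2cm] \emph{Keywords:} Backward SPDE, swing options, simple polytopes, locally convex fans, quasi-left-continuous filtrations.
\\[0.2cm] \emph{AMS classification:} 60H15; 49L20; 91G20; 52B11.
\end{abstract}

\section{Introduction}

Consider a contract on $d$ commodities which are delivered through shared facilities. The holder selects a vector $u(s)$ of exercise rates from a polytope $K\subset\R^d$ with nonempty interior. She receives $u(s)\cdot X(s)\,ds$, and she must have taken prescribed total volumes by the maturity $T$.

We work on a filtered probability space $(\Omega,\F,\mathbb F,P)$ with the usual conditions. Our standing assumption is that $X$ is an $\R^d$-valued adapted RCLL process with $E[\sup_{s\le T}|X(s)|]<\infty$ which is \emph{left-continuous in expectation} (LCE). This means that $E[X(\sigma_n)]\to E[X(\sigma)]$ whenever $[0,T]$-valued stopping times $\sigma_n$ increase to $\sigma$. We call such a process a \emph{cashflow}.

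The volumes which can be delivered after time $t$ form the set $\bar\Delta_t:=(T-t)K$, whose interior we denote by $\Delta_t$. A \emph{control} is a progressively measurable $K$-valued process. For an $\F_t$-measurable $Y$ with values in $\bar\Delta_t$, let $U(t,Y)$ be the set of controls with $\int_t^Tu(s)\,ds=Y$, and put
\begin{equation}\label{eq:value}
\bar J(t,Y):=\esssup_{u\in U(t,Y)}E\Big[\int_t^Tu(s)\cdot X(s)\,ds\,\Big|\,\F_t\Big].
\end{equation}
Proposition \ref{prop:version} below provides a version $J(t,y)$ which is concave in $y$.

For $d=1$, $K=[0,L]$ and $X\ge0$, this is the swing option problem of \citet{BD1,BD2}, with their state variable replaced by the remaining volume. (They only require $\int u\le Y$, but by Proposition 2.3 of the second paper equality can be assumed.) The main finding of that paper is that LCE implies the following property, whatever the filtration:
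\begin{itemize}
\item[(S)] For every $t<T$, almost surely, $J(t,\cdot)$ is continuously differentiable on $\Delta_t$.
\end{itemize}
The purpose of the present paper is to determine the polytopes for which this theorem remains true.

Two geometric conditions enter the answer. The polytope $K$ is \emph{simple} if each vertex lies in exactly $d$ of the facets $F_1,\dots,F_m$. The \emph{star} of $F_i$ is the closed cone
$$
S_i:=\{z\in\R^d;\ x\mapsto z\cdot x\text{ attains its maximum over }K\text{ at some point of }F_i\}.
$$
Simple polytopes all of whose stars are convex were introduced by \citet{LR} in their work on the signature of toric varieties. They call the normal fan of such a polytope \emph{locally convex}.

We also need two facts from the general theory of processes. The filtration is \emph{quasi-left-continuous} if $\F_{\sigma-}=\F_\sigma$ for every predictable time $\sigma$ with values in $(0,T]$. Brownian and L\'evy filtrations have this property, while a filtration with a scheduled announcement does not. Second, by Theorem 3 of \citet{Bi}, see also \citet[Section 4]{PP}, every cashflow is the optional projection of a continuous, not necessarily adapted, process $Z$ such that $\|Z\|:=\sup_{s\le T}|Z(s)|$ is integrable. We fix any such $Z$ and write
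$$
\osc(\delta):=\sup_{|r-s|\le\delta}|Z(r)-Z(s)|.
$$

\begin{thm}\label{thm:main}
(i) Suppose that $K$ is simple and all its stars are convex. Then (S) holds for every filtration and every cashflow. There are constants $c,C>0$, depending only on $K$, such that for every $t<T$ and $\delta>0$, almost surely,
\begin{equation}\label{eq:modulus}
|\nabla_yJ(t,y)-\nabla_yJ(t,y')|\le C\,E[\osc(\delta)|\F_t]
\end{equation}
for all $y,y'\in\Delta_t$ with $|y-y'|\le\delta\le c\dist(y,\partial\Delta_t)$. If $X$ is the sum of a martingale and a process $\int_0^\cdot b(s)\,ds$ with $|b|\le B$ for a constant $B$, then $\nabla_yJ(t,\cdot)$ is almost surely Lipschitz on $\Delta_t$ with constant $CB$.
\\[0.1cm]
(ii) Suppose that $K$ is simple and has a nonconvex star. Then (S) holds for every cashflow if $\mathbb F$ is quasi-left-continuous. On the other hand:
\begin{enumerate}
\item[a)] If $\F_{t_0-}\neq\F_{t_0}$ for some $t_0\in(0,T)$, then (S) fails for some bounded cashflow with $C^\infty$ paths.
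\item[b)] Let $\mathbb F$ be the augmented filtration of a Brownian motion, and let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\varphi(0+)=0$. Then there are a cashflow with only two possible paths, both $C^\infty$, and a point $y\in\Delta_0$ such that
$$
\limsup_{y'\to y}\frac{|\nabla_yJ(0,y')-\nabla_yJ(0,y)|}{\varphi(|y'-y|)}=\infty.
$$
\end{enumerate}
(iii) If $K$ is not simple, then (S) fails for some deterministic $C^\infty$ cashflow.
\end{thm}

The role of the stars can be understood as follows. Eventually the volume constraint confines the holder to some facet $F_i$. From then on the cashflow net of the marginal value lies in $S_i$. Just before an announcement, this net cashflow is the average of its possible values afterwards. If $S_i$ is not convex, the average can lie outside $S_i$. The holder then switches to $F_i$ without ever being indifferent, and the marginal value is not pinned down.

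\begin{exmp}\label{ex:caps}
All three cases occur for $K=\{x\in[0,1]^d;\ x_1+\dots+x_d\le L\}$ with $0<L<d$, that is, for individual caps and one shared capacity.

A polygon has convex stars exactly when the interior angles at the two ends of each edge add up to at least $\pi$. For $d=2$ we are therefore in case (i) if $L>1$ and in case (ii) if $L\le1$.

For $d=3$ and $L=2$, the vertex $(1,1,0)$ lies in four facets, so we are in case (iii). For $d=3$ and $L\ne2$, the polytope is simple. It has a family of pairwise intersecting facets without a common point: all facets if $L\le1$; the facets $x_1=0$, $x_2=0$, $\sum x_j=L$ if $1<L<2$; and the facets $x_j=1$ if $L>2$. By Lemma \ref{lem:flag} we are in case (ii).

Case (i) contains every simple polytope whose faces have no acute dihedral angles, see \citet[Proposition 4.1]{LR}.
\end{exmp}

We next state the backward stochastic partial differential equation (BSPDE). It is convenient to use the average remaining rate $x=y/(T-t)\in K$ as the space variable, so we put $V(t,x):=J(t,(T-t)x)$. Let $G(x)$ be the smallest face of $K$ containing $x$, and let $\nabla$ denote the gradient along this face, which is zero at a vertex. An adapted random field $\tilde V$ on $[0,T]\times K$ is a \emph{classical solution} if it has the following properties.
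\begin{enumerate}
\item[1)] There is an RCLL martingale $\tilde\Gamma\geq 0$ such that, outside one null set, $\tilde V(\cdot,x)$ is RCLL and $|\tilde V(t,x)-\tilde V(t,x')|\le(T-t)\tilde\Gamma(t)|x-x'|$ for all $t,x,x'$.
\item[2)] For every $t<T$, almost surely, the restriction of $\tilde V(t,\cdot)$ to the relative interior of each face of $K$ is continuously differentiable.
\item[3)] For every $(t,x)$, almost surely,
\begin{equation}\label{eq:bspde}
\tilde V(t,x)=E\Big[\int_t^T\max_{a\in G(x)}\Big\{a\cdot X(s)-\frac{(a-x)\cdot\nabla\tilde V(s,x)}{T-s}\Big\}ds\,\Big|\,\F_t\Big].
\end{equation}
\end{enumerate}
No separate boundary condition is needed, because (\ref{eq:bspde}) is imposed on the proper faces as well.

\begin{thm}\label{thm:bspde}
(i) For every $K$, every classical solution is indistinguishable from $V$.
\\[0.1cm]
(ii) Suppose that $K$ is simple, and that its stars are convex or $\mathbb F$ is quasi-left-continuous. Then $V$ is a classical solution.
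\end{thm}

In particular, no classical solution exists for the cashflows in parts (ii) a) and (iii) of Theorem \ref{thm:main}.

The closest earlier work in higher dimension is \citet{Do}. For linear payoffs it treats rates in a cube under coupled upper bounds on the volumes. It derives a BSPDE with one-sided derivatives and leaves uniqueness open. \citet{ELN} study several commodities with separate rate constraints in a L\'evy diffusion model, and \citet{BCV} treat one commodity by viscosity methods. Martingale shadow prices for several resources appear in revenue management, see \citet{AA}. For deterministic $X$ and a simplex $K$, problem (\ref{eq:value}) is a semi-discrete transport problem and (S) amounts to uniqueness of Kantorovich potentials, on which see \citet{SHM}. We know of no earlier classification of this kind, and of no earlier estimate like (\ref{eq:modulus}) even for $d=1$.

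Two restrictions should be kept in mind. For $d\ge2$, a contract with firm volumes differs from one with upper bounds on the volumes, and we treat only the former. Moreover, Theorem \ref{thm:main} classifies polytopes and not filtrations. In case (ii) we do not decide what happens when quasi-left-continuity fails only at random times.

Section 2 constructs the good version of the value process, and Section 3 proves Theorem \ref{thm:bspde} (i). Section 4 proves Theorem \ref{thm:main} (i) by a pathwise construction. Section 5 treats quasi-left-continuous filtrations by duality and gives a formula for the gradient. Theorem \ref{thm:bspde} (ii) is proved in Section 6, and Section 7 contains the counterexamples.

\section{Preliminaries on the value process}

We write $K=\{x;\ \ell_i(x)\ge0,\ i=1,\dots,m\}$, where $\ell_i(x)=b_i-n_i\cdot x$ vanishes on $F_i$ and $|n_i|=1$. Put
$$
I(x)=\{i;\ x\in F_i\},\qquad F_B=\bigcap_{i\in B}F_i\quad(F_\emptyset=K),\qquad H(z)=\max_{x\in K}z\cdot x.
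$$
The normal cone $N(x)=\{z;\ z\cdot x=H(z)\}$ is generated by the $n_i$ with $i\in I(x)$. The tangent cone is $\mathcal T(x)=\{e;\ n_i\cdot e\le0\text{ for }i\in I(x)\}$. The letters $v,w$ always denote vertices. We fix Borel functions $\lambda_v\ge0$ on $K$ with $\sum_v\lambda_v(x)=1$ and $\sum_v\lambda_v(x)v=x$. If $\lambda_v(x)>0$, then $I(x)\subset I(v)$, and hence $N(x)\subset N(v)$.

Given a control $u$, a starting time $\tau$ and a volume $Y$, we define the \emph{slacks}
\begin{equation}\label{eq:slack}
q_i(s):=(T-s)b_i-n_i\cdot\Big(Y-\int_\tau^su(r)\,dr\Big),\qquad s\in[\tau,T].
\end{equation}
They are continuous and adapted, and $\dot q_i=-\ell_i(u)\le0$. If $u\in U(\tau,Y)$, then $q_i(s)=\int_s^T\ell_i(u(r))\,dr$. Note also that $X$ may be replaced by $Z$ in (\ref{eq:value}).

The first lemma is an adapted version of the error bound of \citet{Ho}.

\begin{lem}\label{lem:repair}
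There is a constant $C_0\ge1$, depending only on $K$, with the following property. For every stopping time $\tau\le T$, every $\F_\tau$-measurable $Y\in(T-\tau)K$ and every control $u$, there is a control $\hat u$ with
$$
\int_\tau^T\hat u\,ds=Y,\qquad\int_\tau^T|\hat u-u|\,ds\le C_0\Big|Y-\int_\tau^Tu\,ds\Big|.
$$
\end{lem}
\begin{proof}
The claim is invariant under translations of $K$, and it is trivial for a point. We use induction on the dimension, regarding each face as a polytope in its affine hull.

Let $D=|Y-\int_\tau^Tu|$. Since $K$ is bounded, $\min_iq_i(T)\le0$. Hence the first time $\sigma\geq\tau$ at which a slack vanishes satisfies $\sigma\le T$. Put $\hat u=u$ on $[\tau,\sigma)$, and work on the $\F_\sigma$-measurable event that $i$ is the smallest index with $q_i(\sigma)=0$. There
$$
Y':=Y-\int_\tau^\sigma u\in(T-\sigma)F_i,\qquad \int_\sigma^T\ell_i(u)\,ds=-q_i(T)\le D.
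$$
For some constant $c$ we have $\dist(x,F_i)\le c\,\ell_i(x)$ at all vertices, and thus on $K$ by convexity. The metric projection $u'$ of $u$ onto $F_i$ therefore satisfies $\int_\sigma^T|u'-u|\le cD$ and $|Y'-\int_\sigma^Tu'|\le(1+c)D$. Now apply the induction hypothesis to $F_i$, $\sigma$, $Y'$ and $u'$.
\end{proof}

Let $\Gamma$ be an RCLL version of $t\mapsto C_0E[\|Z\|\,|\F_t]$.

\begin{prop}\label{prop:version}
There is an adapted random field $V$ on $[0,T]\times K$ which is concave in $x$ and has property 1) with $\tilde\Gamma=\Gamma$, such that the following holds for $J(t,y):=V(t,y/(T-t))$, $J(T,0):=0$. Let $t\le s\le T$, and let $Y\in\bar\Delta_t$ be $\F_t$-measurable. Then $J(t,Y)=\bar J(t,Y)$, an optimal control exists, and
\begin{equation}\label{eq:dpp}
J(t,Y)=\esssup_{u\in U(t,Y)}E\Big[\int_t^su\cdot X\,dr+J\Big(s,Y-\int_t^su\,dr\Big)\Big|\F_t\Big].
\end{equation}
As a process in $s$, the expression inside the expectation is a supermartingale, and it is a martingale if $u$ is optimal. Finally, for $x\in K$,
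\begin{equation}\label{eq:time}
0\le V(t,x)-E\Big[\int_t^sx\cdot X\,dr+V(s,x)\Big|\F_t\Big]\le2\diam(K)(s-t)\Gamma(t).
\end{equation}
\end{prop}
\begin{proof}
The set $U(t,Y)$ is nonempty, convex and weakly compact in $L^2$. On it the linear functional $u\mapsto E\int_t^Tu\cdot X$ is continuous by dominated convergence, and so it attains its maximum. As $U(t,Y)$ is stable under pasting on events of $\F_t$, a maximizer attains the essential supremum in (\ref{eq:value}).

Concatenation of controls now gives (\ref{eq:dpp}) and the (super)martingale property, with $\bar J$ in place of $J$. Averaging of controls gives concavity. Lemma \ref{lem:repair} gives
$$
|\bar J(t,Y)-\bar J(t,Y')|\le\Gamma(t)|Y-Y'|.
$$
Put $\bar V(t,x)=\bar J(t,(T-t)x)$. The choice $u\equiv x$ in (\ref{eq:dpp}) yields the lower bound in (\ref{eq:time}) for $\bar V$, and the Lipschitz estimate yields the upper bound. Thus $\bar V(t,x)+\int_0^tx\cdot X$ is a supermartingale with continuous expectation, and $\bar V(\cdot,x)$ has an RCLL modification.

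Choose such modifications for all rational convex combinations $x$ of the vertices. Outside one null set, midpoint concavity and the Lipschitz bound hold at rational times, and hence at all times. Extend in $x$ by continuity. The convergence is uniform in $t$ because $\sup_t\Gamma(t)<\infty$, so the paths remain RCLL. The identity $J(t,Y)=\bar J(t,Y)$ follows by approximating $Y$ with simple random variables.
\end{proof}

\section{Uniqueness of classical solutions}

In this section we prove Theorem \ref{thm:bspde} (i). Let $\tilde V$ be a classical solution. Write $\tilde p(s,x)=\nabla\tilde V(s,x)/(T-s)$, so that $|\tilde p(s,x)|\le\tilde\Gamma(s)$, and denote the integrand in (\ref{eq:bspde}) by $f(s,x)$.

Fix $t<T$, an interior point $x$ of $K$, and $0<\epsilon<\min\{T-t,\dist(x,\partial K)\}$. For $u\in U(t,(T-t)x)$ put
$$
x(s)=\frac{(T-t)x-\int_t^su\,dr}{T-s},\qquad\tau=\inf\{s\ge t;\ \dist(x(s),\partial K)\le\epsilon\}\wedge(T-\epsilon).
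$$
Then $\dot x(s)=(x(s)-u(s))/(T-s)$, which is bounded by $\diam(K)/\epsilon$ on $[t,\tau]$.

\begin{lem}\label{lem:chain}
With $\xi(s)=X(s)-\tilde p(s,x(s))$, we have
$$
\tilde V(t,x)=E\Big[\int_t^\tau u\cdot X\,ds+\tilde V(\tau,x(\tau))+\int_t^\tau\big(H(\xi)-u\cdot\xi\big)ds\,\Big|\,\F_t\Big].
$$
\end{lem}
\begin{proof}
We mollify in space, as in the proof of the It\^o--Wentzell formula by \citet{Kr}. Let $\phi$ be a smooth probability density supported in the ball of radius $\epsilon/2$. For fixed $x'$, the process $\tilde V(s,x')+\int_0^sf(r,x')\,dr$ is an RCLL martingale. The process $\phi(x(s\wedge\tau)-x')$ is bounded and adapted, and its paths are uniformly Lipschitz. Apply the product rule to these two processes, take conditional expectations and integrate over $x'$. This gives
\begin{align*}
&E\big[(\tilde V*\phi)(\tau,x(\tau))\big|\F_t\big]-(\tilde V*\phi)(t,x)\\
&\qquad=E\Big[\int_t^\tau\big((\nabla\tilde V*\phi)(s,x(s))\cdot\dot x(s)-(f*\phi)(s,x(s))\big)ds\Big|\F_t\Big].
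\end{align*}
By 1), 2) and dominated convergence we may let $\phi$ tend to the Dirac measure. It remains to note that
$$
f(s,x(s))-\nabla\tilde V(s,x(s))\cdot\dot x(s)=H(\xi)+u\cdot\tilde p(s,x(s))=u\cdot X+H(\xi)-u\cdot\xi.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bspde} (i)]
We show that $\tilde V=V$ on each face, by induction on its dimension. At a vertex $v$ both fields equal $E[\int_t^Tv\cdot X\,ds|\F_t]$. A control with total volume in $(T-t)G$, for a face $G$, takes its values in $G$. The induction step for $G$ therefore takes place in the affine hull of $G$, and we write it down for $G=K$.

Suppose that $\tilde V$ and $V$ are indistinguishable on $[0,T]\times\partial K$. By 1) and the definition of $\tau$,
\begin{equation}\label{eq:exit}
E|\tilde V(\tau,x(\tau))-V(\tau,x(\tau))|\le\epsilon\,(T+\diam K)\,E[\tilde\Gamma(0)+\Gamma(0)]=:C_1\epsilon
\end{equation}
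for every $u$. Let $A\in\F_t$. Apply Lemma \ref{lem:chain} to an optimal control. Since $H(\xi)\ge u\cdot\xi$, the martingale property in Proposition \ref{prop:version} and (\ref{eq:exit}) give
$$
E[\one_A\tilde V(t,x)]\ge E[\one_AV(t,x)]-C_1\epsilon.
$$

For the converse inequality let $t_j=t+j/n$. For $s\in[t_j,t_{j+1})$ with $s<\tau$, let $u(s)$ be the first vertex, in a fixed enumeration, which maximizes $a\mapsto a\cdot(X(s)-\tilde p(s,x(t_j)))$. From $\tau$ on, let $u=x(\tau)$. This recursion defines an element of $U(t,(T-t)x)$, and for $s<\tau$
$$
H(\xi(s))-u(s)\cdot\xi(s)\le\diam(K)\,|\tilde p(s,x(s))-\tilde p(s,x(t_j))|.
$$
The right-hand side is bounded by $\diam(K)$ times the modulus of continuity of $\tilde p(s,\cdot)$ on $\{\dist(\cdot,\partial K)\ge\epsilon\}$, evaluated at $\diam(K)/(n\epsilon)$. This bound tends to zero in $L^1(ds\otimes P)$ as $n\to\infty$. Lemma \ref{lem:chain}, the supermartingale property and (\ref{eq:exit}) now give
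$$
E[\one_A\tilde V(t,x)]\le E[\one_AV(t,x)]+C_1\epsilon.
$$
As $\epsilon$ and $A$ were arbitrary, $\tilde V(t,x)=V(t,x)$ almost surely. Indistinguishability follows from 1).
\end{proof}

\section{Regularity under convex stars}

Throughout this section $K$ is simple and its stars are convex. Theorem \ref{thm:main} (i) will follow from the next result, which splits a control into two controls with slightly different volumes.

\begin{prop}\label{prop:split}
There are $\epsilon,C>0$, depending only on $K$, with the following property. Let $y\in\Delta_t$, $u\in U(t,y)$ and $0<|h|\le\epsilon\dist(y,\partial\Delta_t)$. Then there are $u^\pm\in U(t,y\pm h)$ such that, almost surely,
\begin{equation}\label{eq:split}
\Big|\int_t^T(u^++u^--2u)\cdot Z\,ds\Big|\le C|h|\osc(|h|).
\end{equation}
\end{prop}

The idea of moving a marginal volume in time is taken from Lemmas 4.4 and 4.5 of \citet{BD2}. Here each modification of one of the controls $u^\pm$ will be undone in the other one within a time of order $|h|$. The difficulty is that the modification must be chosen before it is known at which vertex it will be undone. Convexity of the stars provides directions which work for all relevant vertices at once.

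We prepare the proof by two geometric lemmas. Both use the following observation. If $F_B\ne\emptyset$ and $z=\sum_{j\in B}\alpha_jn_j$ with all $\alpha_j>0$, then $F_B$ is the set of maximizers of $x\mapsto z\cdot x$. Consequently,
\begin{equation}\label{eq:star}
z\in S_i\iff F_B\cap F_i\neq\emptyset.
\end{equation}
Part (i) of the first lemma is Proposition 5.3 of \citet{LR}.

\begin{lem}\label{lem:flag}
(i) Pairwise intersecting facets have a common point.
\\[0.1cm]
(ii) Let $v\in F_i$, and define $f\in\R^d$ by $n_j\cdot f=\delta_{ij}$ for $j\in I(v)$. Then $f\cdot z\ge0$ for all $z\in S_i$.
\end{lem}
\begin{proof}
(i) Suppose that $F_B\ne\emptyset$ and that $F_i$ meets $F_j$ for every $j\in B$. Then $n_j\in S_i$ for $j\in B$, and so $\sum_{j\in B}n_j\in S_i$ by convexity. By (\ref{eq:star}), $F_B\cap F_i\ne\emptyset$. The claim follows by induction.

(ii) Let $z_0=\sum_{j\in I(v)\setminus\{i\}}n_j$, which belongs to $S_i$. Its maximizers form an edge $[v,v-cf]$ with $c>0$. Suppose that $z\in S_i$ and $f\cdot z<0$. For small $r>0$, the only maximizer of $z_0+rz$ is then $v-cf$, which is not in $F_i$. This contradicts $z_0+rz\in S_i$.
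\end{proof}

\begin{lem}\label{lem:moves}
Suppose that $F_I\ne\emptyset$, that $w$ is a vertex and that $i\in I\setminus I(w)$. Then there are vectors $a^\pm=a^\pm(I,w,i)$ such that
$$
a^\pm\in\mathcal T(w),\qquad-a^\pm\in\mathcal T(v)\ \text{ for all }v\in F_I,\qquad n_j\cdot(a^+-a^-)=\delta_{ij}\ \text{ for }j\in I.
$$
\end{lem}
\begin{proof}
Let $\mathcal N=\{j;\ F_j\cap F_I\ne\emptyset\}$ and $A=\mathcal N\cap I(w)$. The facets indexed by $A\cup I$ intersect pairwise, so they share a vertex $v_0$. Let $f$ be the vector of Lemma \ref{lem:flag} (ii) for $v_0$ and $i$. Note that $i\notin A$, and that $n_j\in S_k$ whenever $j\in\mathcal N$ and $k\in I$. Hence
\begin{equation}\label{eq:f}
n_j\cdot f=\delta_{ij}\ \ (j\in I),\qquad n_j\cdot f=0\ \ (j\in A),\qquad n_j\cdot f\ge0\ \ (j\in\mathcal N).
\end{equation}

Consider the cone $\mathcal E$ defined by the inequalities
$$
n_j\cdot e\le0\ \ (j\in I(w)),\qquad n_j\cdot e\ge0\ \ (j\in\mathcal N).
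$$
By the strict complementarity theorem of \citet{Tu}, there are $e\in\mathcal E$ and multipliers $\alpha_j,\beta_j\ge0$ with
$$
z:=\sum_{j\in I(w)}\alpha_jn_j=\sum_{j\in\mathcal N}\beta_jn_j,
$$
such that each of the inequalities is strict at $e$ or has a positive multiplier.

By the second representation and convexity, $z\in S_k$ for every $k\in I$. By the first representation and (\ref{eq:star}), each $F_j$ with $\alpha_j>0$ therefore meets each $F_k$ with $k\in I$. Lemma \ref{lem:flag} (i) shows that such a $j$ lies in $A$, and so $n_j\cdot f=0$. It follows that $z\cdot f=0$. By the last part of (\ref{eq:f}), $n_j\cdot f=0$ also holds whenever $\beta_j>0$.

Thus $f$ satisfies with equality every inequality which is not strict at $e$. For large $R$, both $a^-=Re$ and $a^+=Re+f$ belong to $\mathcal E$. Finally, $\mathcal E\subset\mathcal T(w)$, and $-\mathcal E\subset\mathcal T(v)$ for $v\in F_I$ because $I(v)\subset\mathcal N$.
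\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Set $a^\pm(I,w,i)=0$ in the cases not covered by Lemma \ref{lem:moves}, and let $a_0$ bound the norms of all these finitely many vectors. Let $\gamma$ and $\bar\gamma$ be the smallest and the largest positive value among the $\ell_i(v)$. Choose $r_0>0$ such that $v+e\in K$ whenever $e\in\mathcal T(v)$ and $|e|\le r_0$. With $\delta=|h|$, put
$$
\epsilon=\min\Big\{\frac13,\frac{r_0}{3ma_0\bar\gamma}\Big\},\quad\kappa=(1+2a_0)^m,\quad\eta=\frac{3ma_0\kappa\delta}{r_0},\quad\theta=\eta+\frac{m\kappa\delta}{\epsilon\gamma}.
$$
Since $\theta/\delta$ depends only on $K$ and $\osc$ is subadditive, it suffices to prove (\ref{eq:split}) with $\osc(\theta)$ in place of $\osc(|h|)$.

If $T-t\le\theta$, take $u^\pm=(y\pm h)/(T-t)$. Then $u^++u^--2u$ has integral zero, so the left-hand side of (\ref{eq:split}) is at most $2\diam(K)\theta\osc(\theta)$.

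Otherwise let $T_1=T-\theta>t$. The mean of $u$ over $(T_1,T]$ equals $(y-\int_t^{T_1}u)/\theta$, which is $\F_{T_1}$-measurable. Replacing $u$ by this mean on $(T_1,T]$ causes an error of the same size as before. We may thus assume that $u$ is constant on $(T_1,T]$. Let $q_i$ be the slacks of $u$, and abbreviate $\lambda_v(s)=\lambda_v(u(s))$.

\smallskip
\emph{Step 1: The modifications.} We construct a continuous adapted process $g$ on $[t,T_1]$, which records the part of $h$ that has not yet been dealt with. Let
$$
\tau_i=\inf\{r\in[t,T_1];\ |n_i\cdot g(r)|\ge\epsilon q_i(r)\},\qquad\mathcal I(r)=\{i;\ \tau_i\le r\},
$$
with $\inf\emptyset=\infty$. Let $\varsigma_i\in\{+,-\}$ be the sign of $n_i\cdot g(\tau_i)$, with $+$ for zero. Define
\begin{gather*}
\alpha_w^\pm(r)=\epsilon\sum_{i\in\mathcal I(r)}\ell_i(w)\,a^{\pm\varsigma_i}(\mathcal I(r),w,i),\qquad\alpha^\pm(r)=\sum_w\lambda_w(r)\alpha_w^\pm(r),\\
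g(r)=h-\int_t^r(\alpha^+-\alpha^-)\,ds.
\end{gather*}
Between two successive changes of $\mathcal I$ the integrand does not involve $g$. These formulas therefore define all processes by a recursion with at most $m+1$ stages. We put $\alpha^\pm=0$ after $T_1$.

We have $|\alpha^\pm(r)|\le\epsilon a_0\sum_{i\in\mathcal I(r)}\ell_i(u(r))$ and $\epsilon q_i(\tau_i)\le|g(\tau_i)|$. Hence
$$
\int_t^r|\alpha^\pm|\,ds\le a_0\sum_{i:\,\tau_i<r}|g(\tau_i)|,\qquad|g(r)|\le\delta+2a_0\sum_{i:\,\tau_i<r}|g(\tau_i)|.
$$
Induction over the ordered $\tau_i$ gives $|g|\le\kappa\delta$. Consequently,
\begin{equation}\label{eq:size}
\int_t^{T}|\alpha^\pm|\,ds\le ma_0\kappa\delta,\qquad q_i(r)\le\frac{\kappa\delta}{\epsilon}\quad\text{for }i\in\mathcal I(r).
\end{equation}

For $r\le T_1$ and $s\ge r$, let $\mu(r,s)=\sum_{v\in F_{\mathcal I(r)}}\lambda_v(s)$. Then $\gamma(1-\mu(r,s))\le\sum_{i\in\mathcal I(r)}\ell_i(u(s))$, and (\ref{eq:size}) gives
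\begin{equation}\label{eq:room}
\int_r^{r+\theta}\mu(r,s)\,ds\ge\theta-\frac{m\kappa\delta}{\epsilon\gamma}=\eta.
\end{equation}
In particular $F_{\mathcal I(r)}\ne\emptyset$, so Lemma \ref{lem:moves} applies. For $j\in\mathcal I(r)$ it gives
$$
n_j\cdot\dot g(r)=-\epsilon\varsigma_j\sum_w\lambda_w(r)\ell_j(w)=\epsilon\varsigma_j\dot q_j(r).
$$
The assumption on $h$ implies $|n_j\cdot g(t)|\le\epsilon q_j(t)$. By continuity, $n_j\cdot g=\epsilon\varsigma_jq_j$ at time $\tau_j$, and hence on all of $[\tau_j,T_1]$. We conclude that
\begin{equation}\label{eq:end}
|n_j\cdot g(T_1)|\le\epsilon q_j(T_1),\qquad j=1,\dots,m.
\end{equation}

\smallskip
\emph{Step 2: Undoing the modifications.} For $r\le T_1$ define
$$
k(r,s)=\frac1\eta\,\one\Big\{s\ge r,\ \int_r^s\mu(r,s')\,ds'<\eta\Big\}.
$$
By (\ref{eq:room}), $k(r,s)=0$ for $s\ge r+\theta$, and $\int_r^Tk(r,s)\mu(r,s)\,ds=1$. Put
$$
\beta_v^\pm(s)=-\int_t^{T_1}k(r,s)\one\{v\in F_{\mathcal I(r)}\}\,\alpha^\mp(r)\,dr,\qquad\beta^\pm(s)=\sum_v\lambda_v(s)\beta_v^\pm(s).
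$$
Only times $r\le s$ contribute, so these processes are progressively measurable. Moreover,
\begin{equation}\label{eq:beta}
\beta^\pm(s)=-\int_t^{T_1}k(r,s)\mu(r,s)\alpha^\mp(r)\,dr,\qquad\int_t^T\beta^\pm\,ds=-\int_t^T\alpha^\mp\,ds.
\end{equation}
We now define
$$
u^\pm=u+\alpha^\pm+\beta^\pm\pm\frac{g(T_1)}\theta\one_{(T_1,T]}.
$$

\smallskip
\emph{Step 3: Verification.} By (\ref{eq:beta}) and the definition of $g$, we have $\int_t^Tu^\pm=y\pm h$.

Lemma \ref{lem:moves} shows that $\alpha_w^\pm\in\mathcal T(w)$ and $\beta_v^\pm\in\mathcal T(v)$. By the choice of $\epsilon$ and $\eta$ and by (\ref{eq:size}), these vectors have norm at most $r_0/3$. Thus
$$
u+3\alpha^\pm=\sum_w\lambda_w(w+3\alpha_w^\pm)\in K,\qquad u+3\beta^\pm=\sum_v\lambda_v(v+3\beta_v^\pm)\in K.
$$
On $(T_1,T]$ we have $\ell_j(u)=q_j(T_1)/\theta$. So (\ref{eq:end}) shows that $u\pm3\theta^{-1}g(T_1)\one_{(T_1,T]}$ is $K$-valued, too. Being the average of these three processes, $u^\pm$ is a control.

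Finally, by (\ref{eq:beta}),
$$
\int_t^T(u^++u^--2u)\cdot Z\,ds=\int_t^{T_1}\!\!\int_r^{r+\theta}k(r,s)\mu(r,s)\,(\alpha^++\alpha^-)(r)\cdot(Z(r)-Z(s))\,ds\,dr.
$$
By (\ref{eq:size}), the absolute value is at most $2ma_0\kappa\delta\osc(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Fix $t<T$ and $\delta>0$, and put $O_\delta=E[\osc(\delta)|\F_t]$. Apply Proposition \ref{prop:split} to an optimal control. As $\osc(2\delta)\le2\osc(\delta)$, we get
\begin{equation}\label{eq:second}
2J(t,y)-J(t,y+h)-J(t,y-h)\le2C|h|\,O_\delta
\end{equation}
for $|h|\le\min\{2\delta,\epsilon\dist(y,\partial\Delta_t)\}$. By continuity, the exceptional null set can be chosen independently of $y$ and $h$.

Let $p$ be a supergradient of $J(t,\cdot)$ at $y$, and let $\psi(h)=J(t,y)+p\cdot h-J(t,y+h)$. The function $\psi$ is convex and nonnegative, and $\psi(h)+\psi(-h)$ is the left-hand side of (\ref{eq:second}). Since $O_{1/n}\to0$ almost surely, $\psi(h)=o(|h|)$. So the concave function $J(t,\cdot)$ is differentiable, and hence continuously differentiable, on $\Delta_t$.

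If $2\delta\le\epsilon\dist(y,\partial\Delta_t)$, then $0\le\psi\le4C\delta O_\delta$ on the ball of radius $2\delta$. By convexity, $|\nabla\psi|\le4CO_\delta$ on the ball of radius $\delta$. This is (\ref{eq:modulus}).

If $X=M+\int_0^\cdot b\,ds$ for a martingale $M$, we may take $Z=M(T)+\int_0^\cdot b\,ds$. Then $\osc(\delta)\le B\delta$. Using (\ref{eq:modulus}) for all rational $\delta$, we obtain a local Lipschitz bound with a uniform constant. It is global because $\Delta_t$ is convex.
\end{proof}

\begin{rem}
The estimates cannot be improved in general. Let $K=[0,1]$ and let $X$ be deterministic. Then $\partial_yJ(0,\cdot)$ is the decreasing rearrangement of $X$. For monotone $X$ it has the same modulus of continuity as $X$. For $X(s)=(s-T/3)^2$ it has a corner, so smooth data do not give a $C^2$ value function.
\end{rem}

\section{Duality and quasi-left-continuous filtrations}

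In this section $K$ is simple and $\mathbb F$ is quasi-left-continuous. We prove (S) by computing the gradient.

Fix $t<T$, an $\F_t$-measurable $Y$ with values in a compact subset of $\Delta_t$, and an optimal $u\in U(t,Y)$ with slacks $q_i$. Let $\sigma_i\in(t,T]$ be the first zero of $q_i$. Then $u\in F_i$ almost everywhere after $\sigma_i$. We order these times by
$$
\rho_0=t,\qquad\rho_k=\min\{\sigma_i;\ \sigma_i>\rho_{k-1}\}\wedge T,\qquad I_k=\{i;\ \sigma_i\le\rho_k\}.
$$
On $\{\rho_k<T\}$, let $v_k$ be the first vertex $v$ such that $\lambda_v(u)$ has a positive integral over every right neighborhood of $\rho_k$. It is $\F_{\rho_k}$-measurable by right-continuity of the filtration, and $I_k\subset I(v_k)$.

Given $h\in\R^d$, put $g_0=h$. For $k\ge1$, put $g_k=0$ on $\{\rho_k=T\}$. On $\{\rho_k<T\}$ define $g_k$ by the $d$ independent equations
$$
n_i\cdot g_k=0\ \ (i\in I_k),\qquad n_i\cdot g_k=n_i\cdot g_{k-1}\ \ (i\in I(v_k)\setminus I_k).
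$$
The vectors $h_k:=g_{k-1}-g_k$ are bounded and $\F_{\rho_k}$-measurable. On $\{\rho_d<T\}$ the set $I_d$ has at least $d$ elements and so equals $I(v_d)$. Hence $g_d=0$ everywhere, and $h=h_1+\dots+h_d$.

\begin{thm}\label{thm:qlc}
If $K$ is simple and $\mathbb F$ is quasi-left-continuous, then (S) holds, and in the above notation
\begin{equation}\label{eq:gradient}
h\cdot\nabla_yJ(t,Y)=E\Big[\sum_{k=1}^dh_k\cdot X(\rho_k)\,\Big|\,\F_t\Big].
\end{equation}
\end{thm}

For $d=1$, this is the representation of the marginal value as $E[X(\bar\sigma)|\F_t]$, with $\bar\sigma=\rho_1$, due to \citet{BD2}.

As in Section 5 of that paper, we attach a martingale multiplier to the volume constraint. Let $R=1+C_0\|Z\|$, and define on the Banach space $L^1(R\,dP;\R^d)$
$$
\Phi(\zeta)=\sup_{u'}E\Big[\int_t^Tu'\cdot Z\,ds-R\,\Big|\zeta-\int_t^Tu'\,ds\Big|\Big],
$$
where $u'$ runs over all controls. This functional is finite, concave and $1$-Lipschitz. By Lemma \ref{lem:repair},
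\begin{equation}\label{eq:Phi}
\Phi(\zeta)=E[J(t,\zeta)]\quad\text{if $\zeta$ is $\F_t$-measurable with values in }\bar\Delta_t.
\end{equation}
Its superdifferential $\partial\Phi(Y)$ is nonempty and consists of functionals $\zeta\mapsto E[\Lambda\cdot\zeta]$ with $|\Lambda|\le R$. The directional derivatives satisfy
\begin{equation}\label{eq:max}
\Phi'(Y;\zeta)=\min_{\Lambda\in\partial\Phi(Y)}E[\Lambda\cdot\zeta].
\end{equation}

\begin{lem}\label{lem:multiplier}
For every $\Lambda\in\partial\Phi(Y)$, the right-hand side of (\ref{eq:gradient}) equals $h\cdot E[\Lambda|\F_t]$.
\end{lem}
\begin{proof}
Let $M$ be an RCLL version of $E[\Lambda|\F_s]$, and put $\xi=X-M$. For every control $u'$,
$$
E\int_t^Tu'\cdot Z\,ds\le\Phi\Big(\int_t^Tu'\,ds\Big)\le E\int_t^Tu\cdot Z\,ds+E\Big[\Lambda\cdot\int_t^T(u'-u)\,ds\Big].
$$
That is, $E\int_t^T(u'-u)\cdot\xi\,ds\le0$. Taking for $u'$ a pointwise maximizer, we obtain
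\begin{equation}\label{eq:normal}
\xi(s)\in N(u(s)),\qquad ds\otimes P\text{-almost everywhere}.
\end{equation}

As $K$ is simple, its normal fan is simplicial. So each $z\in\R^d$ has a unique expansion $z=\sum_i\phi_i(z)n_i$ with nonnegative coefficients supported in some $I(v)$. The functions $\phi_i$ are continuous, and $z\in N(x)$ if and only if $\phi_i(z)\ell_i(x)=0$ for all $i$.

In every left neighborhood of $\sigma_i$ we have $\ell_i(u)>0$ on a set of positive measure. By (\ref{eq:normal}), $\phi_i(\xi(\sigma_i-))=0$. The time $\sigma_i$ is predictable, as it is announced by the times $\sigma_i^n$ at which $q_i$ first reaches $q_i(t)/n$. Hence
$$
\xi(\sigma_i-)=\lim_nE[Z(\sigma_i^n)-\Lambda|\F_{\sigma_i^n}]=E[Z(\sigma_i)-\Lambda|\F_{\sigma_i-}]=\xi(\sigma_i),
$$
where the last step uses quasi-left-continuity. Therefore
\begin{equation}\label{eq:fit}
\phi_i(\xi(\sigma_i))=0.
\end{equation}
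By (\ref{eq:normal}) and right-continuity, we also have $\xi(\rho_k)\in N(v_k)$ on $\{\rho_k<T\}$.

We claim that every term of
$$
h_k\cdot\xi(\rho_k)=\sum_i\phi_i(\xi(\rho_k))\,n_i\cdot h_k
$$
vanishes. If $i\in I_{k-1}$, then $n_i\cdot g_{k-1}=n_i\cdot g_k=0$. If $i\in I_k\setminus I_{k-1}$, then $\sigma_i=\rho_k$ and (\ref{eq:fit}) applies. If $i\notin I_k$, then $\rho_k<T$. In this case either $i\in I(v_k)$ and $n_i\cdot h_k=0$, or $i\notin I(v_k)$ and $\phi_i(\xi(\rho_k))=0$.

Consequently,
$$
h\cdot E[\Lambda|\F_t]=\sum_kE[h_k\cdot M(\rho_k)|\F_t]=\sum_kE[h_k\cdot X(\rho_k)|\F_t].\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qlc}]
By Lemma \ref{lem:multiplier}, $p:=E[\Lambda|\F_t]$ does not depend on $\Lambda\in\partial\Phi(Y)$. For $A\in\F_t$ and $h\in\R^d$, (\ref{eq:Phi}), (\ref{eq:max}) and dominated convergence give
$$
E[\one_AJ'(t,Y;h)]=\Phi'(Y;\one_Ah)=E[\one_A\,p\cdot h].
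$$
Thus, almost surely, the concave function $J(t,\cdot)$ has two-sided partial derivatives at $Y$. It is therefore differentiable at $Y$ with gradient $p$, and (\ref{eq:gradient}) holds.

Now let $Q\subset\Delta_t$ be compact. The set of all $(\omega,y)\in\Omega\times Q$ such that $J(t,\omega,\cdot)$ is not differentiable at $y$ belongs to $\F_t\otimes\mathcal B(Q)$. Suppose that its projection onto $\Omega$ had positive probability. The measurable section theorem would then provide a $Y$ which contradicts what we have just shown. Exhausting $\Delta_t$ by countably many compact sets, we obtain (S).
\end{proof}

\section{Existence of classical solutions}

\begin{proof}[Proof of Theorem \ref{thm:bspde} (ii)]
Property 1) is part of Proposition \ref{prop:version}.

Let $G=F_B$ be a face of positive dimension. The restriction of $V$ to $G$ is the value of the problem with $G$ in place of $K$. After translating $G$ and projecting $X$, this is a problem of the form (\ref{eq:value}) in lower dimension, up to a term which does not depend on the volume. The polytope $G$ is simple. It also inherits convexity of the stars. Indeed, for large $R$ the maximizers of $z+R\sum_{j\in B}n_j$ over $K$ are the maximizers of $z$ over $G$. So the star of a facet $G\cap F_i$ of $G$ consists of those $z$ with $z+R\sum_{j\in B}n_j\in S_i$ for all large $R$, and this set is convex if $S_i$ is. Property 2) now follows from Theorems \ref{thm:main} (i) and \ref{thm:qlc}.

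At a vertex, (\ref{eq:bspde}) is trivial. For the other faces the argument is the same as for $K$ itself, so let $x$ be an interior point. Let $f(s,x)$ be the integrand in (\ref{eq:bspde}) for $\tilde V=V$. Fix $t_0<T$ and $A\in\F_{t_0}$. By (\ref{eq:time}), the function $\psi(t)=E[\one_AV(t,x)]$ is Lipschitz on $[t_0,T]$, and $\psi(T)=0$. It suffices to show that its right derivative at each $t\in[t_0,T)$ is $-E[\one_Af(t,x)]$.

Put $y=(T-t)x$ and $p=\nabla_yJ(t,y)$. For $s>t$ close to $t$ we have $y-(s-t)K\subset\Delta_s$. So every control on $[t,s]$ can be continued to an element of $U(t,y)$. As $s\downarrow t$, the concave functions $J(s,\cdot)$ converge pointwise to $J(t,\cdot)$ near $y$. By Theorem 24.5 of \citet{Ro}, the supergradients of $J(s,\cdot)$ at the points of $y-(s-t)K$ converge uniformly to $p$, almost surely. Since $V(s,x)=J(s,y-(s-t)x)$ and $X$ is right-continuous, we obtain
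\begin{align*}
&\int_t^su\cdot X\,dr+J\Big(s,y-\int_t^su\,dr\Big)-V(s,x)\\
&\qquad=\int_t^s\big(u(r)\cdot X(t)-(u(r)-x)\cdot p\big)dr+o(s-t),
\end{align*}
almost surely and uniformly in $u$. The error divided by $s-t$ is bounded by a constant times $\sup_r|X(r)|+\Gamma(s)+\Gamma(t)$, which is uniformly integrable in $s$. So the expansion also holds in $L^1$.

The integral on the right is at most $(s-t)f(t,x)$, with equality when $u$ is a suitable $\F_t$-measurable vertex. Now (\ref{eq:dpp}) yields
$$
\psi(t)-\psi(s)=(s-t)E[\one_Af(t,x)]+o(s-t).\qedhere
$$
\end{proof}

\section{Counterexamples}

It remains to prove the negative assertions of Theorem \ref{thm:main}. They all rest on one inequality. Let $M$ be an RCLL martingale, $\xi=X-M$, $u\in U(t,y)$ and $y'\in\bar\Delta_t$. Every $u'\in U(t,y')$ satisfies $E[\int_t^Tu'\cdot M\,ds|\F_t]=y'\cdot M(t)$, and the analogous identity holds for $u$. Therefore
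\begin{equation}\label{eq:weak}
J(t,y')\le J(t,y)+M(t)\cdot(y'-y)+E\Big[\int_t^T\big(H(\xi)-u\cdot\xi\big)ds\,\Big|\,\F_t\Big].
\end{equation}
In particular, $M(t)$ is a supergradient at $y$ if $\xi\in N(u)$ almost everywhere.

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
Let $v$ be a vertex which lies in more than $d$ facets. Choose neighbors $w_1,\dots,w_d$ of $v$ such that the vectors $w_j-v$ form a basis. Suppose that any $d-1$ of the edges $[v,w_j]$ were contained in a common facet. Then $\mathcal T(v)$ would be the simplicial cone spanned by this basis, and $v$ would lie in only $d$ facets. So we may assume that no facet contains all of $v,w_1,\dots,w_{d-1}$.

For $j<d$, choose $z_j$ in the relative interior of $N(v)\cap N(w_j)$. This cone spans the hyperplane orthogonal to $w_j-v$. Choose $\nu\ne0$ orthogonal to $w_j-v$ for all $j<d$, and so small that $z_j\pm\nu\in N(v)\cap N(w_j)$.

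Let $D_1,\dots,D_{d-1}$ be disjoint nondegenerate closed intervals in $(0,T)$. Take a smooth partition of unity $\psi_1,\dots,\psi_{d-1}$ with $\psi_j=1$ on $D_j$, and put $X=\sum_j\psi_jz_j$. Let $u=w_j$ on $D_j$ and $u=v$ elsewhere. Then $y=\int_0^Tu\,ds$ lies in $\Delta_0$, and $X\mp\nu\in N(u)$ at all times. By (\ref{eq:weak}), both $\nu$ and $-\nu$ are supergradients of $J(0,\cdot)$ at $y$.
\end{proof}

From now on suppose that the star $S_i$ is not convex. As it is a cone, there are $z_+,z_-\in S_i$ with $z:=z_++z_-\notin S_i$. Choose vertices $v_\pm\in F_i$ with $z_\pm\in N(v_\pm)$, and a point $\bar x$ in the relative interior of $F_i$. An initial segment of the ray $\{z+cn_i;\ c\ge0\}$ lies in a single cone $N(w)$. After rescaling $z_\pm$ we may assume that
\begin{equation}\label{eq:ray}
z\in N(w),\qquad z+n_i\in N(w).
\end{equation}
Since $z\notin S_i$, we have $w\notin F_i$.

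Fix $t_0\in(0,T)$ and put $\vartheta=(T-t_0)/3$. Let $\psi$ be a smooth $[0,1]$-valued function with $\psi=0$ on $[0,t_0]$ and $\psi=1$ on $[t_0+\vartheta,T]$. Given $A\in\F_{t_0}$ and an $\F_{t_0}$-measurable $\pi$ with values in $[0,1]$, define for $c\in\{0,1\}$
$$
\Xi=(1-\pi)\one_Az_++\pi\one_{A^c}z_-,\qquad M^c(s)=-E[\Xi+c\pi(1-\pi)n_i|\F_s].
$$

Let $u=w$ on $[0,t_0)$. On the three subsequent intervals of length $\vartheta$, let $u$ take the values $v_+,v_-,\bar x$ on $A$, and the values $v_-,v_+,\bar x$ on $A^c$. Its total volume
$$
y=t_0w+\vartheta(v_++v_-+\bar x)
$$
is deterministic. It lies in $\Delta_0$, because no facet contains both $w$ and $\bar x$. For $s\ge t_0$ we have
\begin{equation}\label{eq:after}
-\psi(s)\Xi-M^c(s)=(1-\psi(s))\Xi+c\pi(1-\pi)n_i\in N(u(s)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii) a)]
Choose $A\in\F_{t_0}\setminus\F_{t_0-}$ and $\pi=P(A|\F_{t_0-})$. Then $E[\pi(1-\pi)]=E[(\one_A-\pi)^2]>0$. Let $X(s)=-\psi(s)\Xi$. Since $E[\Xi|\F_{t_0-}]=\pi(1-\pi)z$, (\ref{eq:ray}) gives for $s<t_0$
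$$
X(s)-M^c(s)=E[\pi(1-\pi)|\F_s]\,(z+cn_i)\in N(w).
$$
Together with (\ref{eq:after}) and (\ref{eq:weak}), this shows that $M^0(0)$ and $M^1(0)$ are supergradients of $J(0,\cdot)$ at $y$. Their difference $E[\pi(1-\pi)|\F_0]\,n_i$ is nonzero with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii) b)]
We let the Brownian motion $W$ reveal $A$ during a very short period before $t_0$, whose length is random. Put $t_1=t_0/2$ and $\pi=1/2$. Let $(B_n)_{n\ge1}$ be a partition of $\Omega$ into events of $\F_{t_1}$ with $P(B_n)=2^{-n}$. For numbers $\kappa_n\in(0,t_1]$ to be chosen later, let
$$
A=\bigcup_nB_n\cap\{W(t_0)>W(t_0-\kappa_n)\}.
$$
Choose $z_w$ such that $z_w\cdot(x-w)\le-|x-w|$ for all $x\in K$. For a constant $R$ to be chosen later, take a smooth $\chi\ge0$ with $\chi=R$ on $[0,t_1]$, $\chi=0$ on $[t_0,T]$ and $\int_{t_1}^{t_0}\chi\,ds\le1$. Put
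$$
X(s)=\chi(s)z_w-\psi(s)\Xi.
$$
This cashflow has at most two paths, and both are smooth. By Theorem \ref{thm:qlc}, the deterministic function $J(0,\cdot)$ is continuously differentiable.

We first show that the control $w$ is optimal up to time $t_1$ for all volumes near $y$. The point $y_1=y-t_1w$ lies in $\Delta_{t_1}$, and $|J(t_1,\cdot)|$ is bounded by a constant which depends neither on $R$ nor on $(\kappa_n)$. By concavity there are $r>0$ and $C_1$, also independent of these parameters, such that all supergradients of $J(t_1,\cdot)$ at points within distance $r$ of $y_1$ have norm at most $C_1$. Take $R=C_1$. For $|y'-y|\le r$ and every $x\in K$ with $y'-t_1x\in\bar\Delta_{t_1}$, we then have
$$
t_1Rz_w\cdot x+J(t_1,y'-t_1x)\le t_1Rz_w\cdot w+J(t_1,y'-t_1w).
$$
Apply this with the mean $x$ of an arbitrary control over $[0,t_1]$. Then (\ref{eq:dpp}) gives
\begin{equation}\label{eq:forced}
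J(0,y')=t_1Rz_w\cdot w+E[J(t_1,y'-t_1w)],\qquad|y'-y|\le r.
\end{equation}

Let $\xi^c=X-M^c$. On $B_n$ and for $t_1\le s\le t_0-\kappa_n$ we have $P(A|\F_s)=1/2$, and hence
$$
\xi^c(s)=\chi(s)z_w+\tfrac14(z+cn_i)\in N(w).
$$
For $s\ge t_0$, (\ref{eq:after}) applies. On the remaining interval, of length $\kappa_n$, we use $z_w\in N(w)$ to get
$$
H(\xi^c)-w\cdot\xi^c\le\diam(K)|M^c|\le C_2:=\diam(K)(|z_+|+|z_-|+1).
$$
Let $0<\delta\le r$. Apply (\ref{eq:weak}) at $(t_1,y_1)$, once with $M^1$ and $y'=y_1+\delta n_i$, and once with $M^0$ and $y'=y_1-\delta n_i$. Adding the two inequalities gives
$$
J(t_1,y_1+\delta n_i)+J(t_1,y_1-\delta n_i)-2J(t_1,y_1)\le-\frac\delta4+2C_2\kappa_n\quad\text{on }B_n.
$$
Outside $B_n$ the left-hand side is nonpositive by concavity.

Now choose $\delta_n\in(0,r]$ with $\delta_n\to0$ and $\varphi(\delta_n)\le4^{-n}$, and put $\kappa_n=\min\{t_1,\delta_n/(16C_2)\}$. By (\ref{eq:forced}),
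$$
J(0,y+\delta_nn_i)+J(0,y-\delta_nn_i)-2J(0,y)\le-2^{-n}\delta_n/8.
$$
By the mean value theorem there is a point $y_n'$ with $|y_n'-y|\le\delta_n$ and
$$
|\nabla_yJ(0,y_n')-\nabla_yJ(0,y)|\ge2^{-n}/16\ge2^{n-4}\varphi(|y_n'-y|).
$$
This proves b), and together with Theorem \ref{thm:qlc} it completes the proof of Theorem \ref{thm:main}.
\end{proof}

\end{document}
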